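# POLYNOMIAL LOWER BOUNDS FOR RANDOMIZED INTERIOR POINT ALGORITHMS WITH ARBITRARY SCALINGS AND CORRECTORS IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the number of steps of any randomized algorithm that learns the constraint matrix of a linear program only through normal equations and matrix-vector products. The normal equations are formed to $B\ge\log_2m$ bits, the scalings are arbitrary up to magnitude $2^B$, and all other computation is free. The test problems have $m$ equations, $n=O(m^6B)$ variables and an exactly centered starting point. With $d=m/\ln n$ large, relative accuracy $e^{-L}\le1/2$ requires $\Omega(\min\{d^{1/4}L^{1/2},d^{1/2}\})$ steps, correctors included. If the variables are updated column by column from shared sums and minima, the bound rises to $\Omega(\min\{d^{1/3}L^{2/3},d\})$. The latter also bounds the passes of a streaming algorithm with $m^2B$ bits of memory. For $\ell_1$-minimization to relative accuracy $1/2$, our bound on passes is tight up to logarithmic factors when a sufficiently large polynomial amount of communication is allowed.

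**Key Words.** Complexity, lower bound, linear programming, interior point method, corrector step, randomized algorithm

**Abbreviated Title.** Lower bounds for interior point algorithms

**AMS(MOS) subject classifications.** 90C60, 90C05, 68Q17

## 1. Introduction

Let $A$ be an $m\times n$ matrix of rank $m$. Our subject is the linear program

$$\min\{c^Tx \mid Ax=b,\ x\ge0\} \tag{LP}$$

together with its dual

$$\max\{b^Ty \mid A^Ty+s=c,\ s\ge0\}. \tag{LD}$$

The search directions of primal-dual interior point methods have the form

$$d_y=-(AD^2A^T)^{-1}AD\eta,\qquad d_s=-A^Td_y,\qquad d_x=D\eta-D^2d_s, \tag{1.1}$$

where $D$ is a positive diagonal matrix. Different vectors $\eta$ give the affine scaling direction, the centering direction and their combinations. Throughout, $e$ is the vector of ones, $\epsilon$ is the required accuracy, and $L:=\ln(1/\epsilon)$.

Zhao, Sun and Zhu [21] take affine scaling steps and fall back on a corrector, computed with the old $D$, when a step is too short. The methods of [11] [16] also use one factorization for several directions. The motivation in [21] was the distance between the observed behavior of such algorithms and their proven bounds. That distance remains. A few dozen iterations usually suffice, while the best general bound in terms of $m$ is $\sqrt m\,L$ systems, up to logarithmic factors [14]. The recent algorithm of [13] needs only logarithmically many matrix inversions, but takes polynomially many cheap steps between them. Can some choice of scalings, correctors and safeguards, perhaps a random one, make the *total* number of steps polylogarithmic in the dimension?

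The published lower bounds known to us do not answer this question. Those of [1] [2] [10] [20] concern algorithms that use prescribed directions or stay near a central path. The oracle bounds of [4] [5] [17] allow general algorithms, but their oracles are local, whereas a normal matrix involves all the constraints and can be used to read any of them. For streaming algorithms, about $\sqrt m\,L$ passes suffice with about $m^2$ words of memory [15]. The streaming lower bounds of [3] [6] are for fixed dimension and are at most logarithmic in $n$.

In this paper we show that the answer is no, when the normal equations are formed in finite precision. The precision $B\ge\log_2m$ is arbitrary, and the test problems have $n=O(m^6B)$ variables. Suppose that $d:=m/\ln n$ is large and that $\epsilon\le1/2$. Any randomized algorithm that reaches $A$ only through steps (1.1) needs

$$\Omega\big(\min\{d^{1/4}L^{1/2},\ d^{1/2}\}\big) \tag{1.2}$$

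of them to find the optimal value to relative accuracy $\epsilon$. The algorithm may inspect the whole normal matrix and do unlimited computation between steps. No neighborhood, step length rule or barrier function is assumed.

The usual algorithms have a further property. They update $x_i$ and $s_i$ from column $i$ and from shared quantities, such as $d_y$, the duality gap and the step length. For such algorithms we prove the stronger bound

$$\Omega\big(\min\{d^{1/3}L^{2/3},\ d\}\big), \tag{1.3}$$

which also holds for the passes of a streaming algorithm with $m^2B$ bits of memory. Both bounds come from one trade-off between passes and matrix-vector products, Theorem 3.5. For $\epsilon=1/2$ the exponent $1/3$ in that theorem is optimal on the class of problems we use (Proposition 3.7). For $L\ge d$, the bound (1.3) is within a factor $O(\ln^2n)$ of the number of sampling rounds in Clarkson's algorithm [8].

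The test problems contain a chain of nearly orthogonal directions. This device and the exponent $1/3$ go back to Nemirovski [17], and revealing one link per round is the idea of pointer chasing [18]. The main work here is to hide the links from exact products $A^Ty$, which return one real number for every constraint. Each link is spread over many noisy constraints, each of these is placed among redundant ones, and extra variables make the linear program average the noise out.

We do not reach the exponent $1/2$ of [14]. Our bounds count steps rather than factorizations, and they say nothing about sparse problems or problems with $n=O(m)$.

## 2. The Algorithms

It is enough to consider the special linear programs

$$V:=\min\{\|x\|_1\mid Ax=b\}=\max\{b^Ty\mid \|A^Ty\|_\infty\le1\}. \tag{2.1}$$

The columns $a_1,\dots,a_n$ of $A$ are divided into $m$ consecutive *blocks* of $N\ge3$ columns, so $n=mN$. An algorithm has to succeed only under two assumptions:

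A1: $\|b\|_2=1$, and $\|a_i\|_2\le m$ for all $i$;

A2: $\|y\|_2\le n\|A^Ty\|_\infty$ for all $y$.

**Lemma 2.1:** *Under A1 and A2, the problem (LP) with matrix $\tilde A=[A,\,-A,\,b/n]$ and $c=e$ has optimal value $V\in[1/m,n]$. The point $x=ne$, $y=0$, $s=e$ lies on its central path, with parameter $\mu_0=n$. Every feasible pair with $x^Ts/(2n+1)\le\epsilon\mu_0/n^3$ satisfies $|b^Ty-V|\le\epsilon V$.*

**Proof:** By A1 the vector $b/m$ is feasible in the maximization (2.1), so $V\ge1/m$. By A2 every feasible $y$ has $b^Ty\le n$, so the last column of $\tilde A$ gives a redundant dual constraint. The stated point is feasible and has $x_is_i=n$ for all $i$. Finally, the duality gap of the given pair is at most $3\epsilon/n\le\epsilon/m\le\epsilon V$. #

Thus an algorithm that reduces the gap from a centered start by the factor $n^3/\epsilon$ also estimates $V$. We allow the following general way of obtaining an estimate.

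**Algorithm** (with $q$ products and $C$ bits per block): Given $m$, $n$, $b$ and $\epsilon$, draw a random seed.

1) **Pass:** Visit the blocks in increasing order. At each block make any number of queries of two kinds.
   - *Product:* choose $y\in\mathbb R^m$ and receive the exact numbers $a_i^Ty$ for all columns of the block.
   - *Bit:* choose any $\{0,1\}$-valued function of the columns of the block and receive its value.
2) **Stopping Test:** Output a number $\hat V$, or make another pass. #

Every choice is a measurable function of the given data, the seed and all earlier answers. Over the whole run, on any input, each block receives at most $q$ product queries and $C$ bit queries. The algorithm has *accuracy* $\epsilon$ if $|\hat V-V|\le\epsilon V$ with probability at least $2/3$ for every problem satisfying A1 and A2.

Fix an integer $B\ge\log_2m$. We have three special cases in mind.

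*Newton steps.* The algorithm chooses $D$ and $\eta$ with entries of magnitude at most $2^B$. It receives $\tilde AD^2\tilde A^T$ and $\tilde AD\eta$, where the contribution of each block is rounded entrywise to a multiple of $2^{-B}$. It then chooses any $d_y$ and receives $\tilde A^Td_y$ exactly. This covers (1.1) with a new or an old $D$.

*Local steps.* Each block reports at most $m^2$ numbers of $B$ bits. These are computed in any way from its columns, the seed and all reports of earlier steps. A block can maintain its own part of $x$ and $s$, since that part is a function of the same data. Forming the normal equations is a local step. So are a ratio test, an evaluation of the gap, and a line search over $m^2$ trial values. With line searches done on a grid, an iteration of [16] or [21] consists of a bounded number of local steps.

*Streaming.* The algorithm reads the columns in order, pass after pass, and retains $m^2B$ bits between columns.

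**Lemma 2.2:** *Let $N=10^6m^5B$ and $R\le m$. Under A1, $R$ Newton steps can be carried out in $2R$ passes with $q=R$. Also, $R$ local steps or streaming passes can be carried out in $R$ passes with $q=0$. In each case $C$ can be chosen so that $N\ge10^4m^2(C+1)$.*

**Proof:** In a Newton step, a block contributes at most $m^2$ distinct numbers, each of magnitude at most $2Nm^22^{2B}$. Each needs at most $3B+\log_2(8Nm^2)\le34B$ bits. One pass collects these numbers, which are truncated if A1 fails. A second pass computes the product. Hence $C+1\le35m^3B$ suffices. In the other two cases a block returns $m^2B$ bits per pass, namely its report or the state of the memory after it has been read. #

## 3. Complexity

We construct two random problems, one with a closed chain of $T$ links and one with the last link missing. The analysis has three parts. We first show that the last link changes the optimal value. We then show that queries to one block reveal almost nothing about a link, as long as they are chosen independently of it. Finally we show that an algorithm advances by at most one link per pass. The main theorem follows from these facts.

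Fix integers $K,J\ge1$ and $q,C\ge0$ such that

$$m\ge4\cdot10^4(q+2)KJ^3\ln n,\qquad N\ge10^4m^2(C+1), \tag{3.1}$$

and put

$$T:=KJ,\qquad \lambda:=4\sqrt{\ln n},\qquad \alpha:=(q+2)^{-1/2},\qquad \sigma:=\sqrt{1-\alpha^2},$$

$$r:=\lceil15000(q+2)J^2\ln n\rceil,\qquad k:=rJ.$$

By (3.1) we have $rT=kK\le m/2$.

### 3.1. The test problems

We describe the constraints of the maximization in (2.1). Its $m$ variables consist of vectors $y_1,\dots,y_K\in\mathbb R^k$, scalars $\zeta_{t,l}$ for $1\le t\le T$ and $1\le l<r$, and idle variables that make up the number. We use the conventions

$$y_{K+1}:=0,\qquad \zeta_{t,r}:=-\sum_{l<r}\zeta_{t,l}.$$

We require $\|y_j\|_\infty\le k^{-1/2}$, so that $\|y_j\|_2\le1$. Every other variable is bounded by $\lambda$ in magnitude. These bounds give $m$ fixed columns, which are put in the last block. They imply A2.

The first $rT$ blocks form $T$ *layers* of $r$ blocks each. **A pass meets the layers in the order $T,T-1,\dots,1$.** For $1\le j\le K$ let $I_j:=\{(j-1)J+1,\dots,jJ\}$, and for $t\in I_j$ let

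$$Y_t:=\begin{cases}(y_j,\,-y_j)&\text{if }t<jJ,\\ (y_j,\,-\tfrac12y_{j+1})&\text{if }t=jJ.\end{cases}$$

Block $l$ of layer $t$ is specified by $N$ vectors $w\in\mathbb R^{2k}$. Each of them gives the constraint

$$|w^TY_t-\zeta_{t,l}|\le\lambda, \tag{3.2}$$

which becomes a column of $A$ after division by $\lambda$. All columns not yet defined are zero. A product query to such a block amounts to asking for the inner products of its vectors $w$ with one chosen vector.

Let $v=(v_1,\dots,v_{T+1})$ consist of independent standard normal vectors in $\mathbb R^k$, and let $\nu_t:=\alpha(v_t,v_{t+1})$. The objective is $v_1^Ty_1/\|v_1\|_2$. A block is *null* if its vectors are independent and standard normal. A block of layer $t$ is *planted* if one of these vectors, in a uniformly random position, is replaced by

$$\nu_t+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_{2k}).$$

Given $v$, all blocks are drawn independently. Since $\alpha^2+\sigma^2=1$, a planted vector taken by itself is also standard normal.

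In the *closed problem* all layers are planted. In the *open problem* layer $T$ is null and the others are planted.

### 3.2. Analysis of the optimal value

Let $\bar w_t=(p_t,p_t')$ be the average of the $r$ planted vectors of layer $t$. The *reduced problem* has the same objective, the variables $y_1,\dots,y_K$ only, and the constraints

$$\|y_j\|_\infty\le k^{-1/2},\qquad |\bar w_t^TY_t|\le\lambda. \tag{3.3}$$

Denote its value by $V_c$ when $t$ runs over $1,\dots,T$, and by $V_o$ when $t$ runs over $1,\dots,T-1$. Note that $V_o$ is defined for both test problems.

We use two standard tail bounds. A centered normal variable of variance at most $4$ exceeds $\lambda$ in magnitude with probability at most $2n^{-2}$. The same bound holds for the deviation from its mean of a 1-Lipschitz function of a standard normal vector. In particular, a standard normal vector in $\mathbb R^k$ has norm at most $\sqrt k+\lambda\le2\sqrt k$, except with that probability. Each of the next two proofs uses these bounds at most $5n$ times, for a total failure probability of at most $10/n<0.01$.

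**Lemma 3.1:** *With probability at least $0.99$, the closed problem satisfies A1 and A2 and has $V=V_c$. The same holds for the open problem with $V=V_o$.*

**Proof:** We may assume that both halves of every $w$ have norm at most $2\sqrt k$. The columns (3.2) then have norm at most $5\sqrt k/\lambda$, and the fixed columns have norm at most $\sqrt k$. This gives A1.

Since $\sum_l\zeta_{t,l}=0$, averaging the planted constraints of a layer gives its constraint in (3.3). Hence $V$ is at most the reduced value.

For the converse, condition on $v$, on the planted positions and on the averages $\bar w_t$. Take an optimal solution of the reduced problem. If $w_{t,l}$ is the planted vector of block $l$ in layer $t$, set

$$\zeta_{t,l}:=(w_{t,l}-\bar w_t)^TY_t.$$

In a null layer set $\zeta_{t,l}:=0$. These numbers sum to zero in every layer, and each planted constraint becomes the constraint of its layer in (3.3).

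The vector $w_{t,l}-\bar w_t$ is centered normal with covariance at most $I$, and it is independent of the conditioning. As $\|Y_t\|_2^2\le2$, the variable $\zeta_{t,l}$ is centered normal with variance at most $2$. For every vector $w$ that is not planted, $w^TY_t-\zeta_{t,l}$ is therefore centered normal with variance at most $4$. By the tail bound, all remaining constraints hold. #

**Lemma 3.2:** *In the closed problem $V_c>0$, and with probability at least $0.99$*

$$V_o\ge\Big(1+\frac92\,4^{1-K}\Big)V_c. \tag{3.4}$$

**Proof:** The origin is an interior point of (3.3), so $V_c>0$. Put $p_0':=\alpha v_1$ and

$$U_j(y):=(p'_{(j-1)J})^Ty_j,\qquad j=1,\dots,K+1.$$

Then $U_1$ is a positive multiple of the objective, and $U_{K+1}=0$. Summing over $I_j$ gives

$$\sum_{t\in I_j}\bar w_t^TY_t=U_j(y)-\tfrac12U_{j+1}(y)+\Delta_j^Ty_j,\qquad \Delta_j:=\sum_{t\in I_j}(p_t-p'_{t-1}).$$

The vectors $v_t$ cancel in $\Delta_j$, which is centered normal with covariance a multiple of $I$ not exceeding $(2J/r)I$. So we may assume that $\|\Delta_j\|_2\le2\sqrt{2Jk/r}\le3J$. If $y$ satisfies all the constraints (3.3), it follows that $|U_j(y)-\frac12U_{j+1}(y)|\le J\lambda+3J\le2J\lambda$. Hence

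$$|U_j(y)|\le4J\lambda\qquad\text{for all }j. \tag{3.5}$$

Next we construct a point $z$ with large values of $U_j$. Let

$$S_j:=\sum_{t\in I_j}v_t,\qquad z_j:=k^{-1/2}\,\mathrm{sign}(S_j),\qquad h:=\alpha\sqrt{2r/\pi}.$$

The choice of $r$ gives $h\ge24J\lambda$. The number $\alpha S_j^Tz_j/J=\alpha\|S_j\|_1/(J\sqrt k)$ has mean $h$, and it is a 1-Lipschitz function of the standard normal vector $S_j/\sqrt J$. Each of the vectors

$$p_t-p_t'\quad(t\in I_j,\ t<jJ),\qquad p_{jJ}-\alpha S_j/J,\qquad p'_{(j-1)J}-\alpha S_j/J$$

is centered normal with covariance at most $2I$. Each is uncorrelated with $S_j$, and hence independent of $z_j$. We may therefore assume that

$$|(p_t-p_t')^Tz_j|\le\lambda\qquad(t\in I_j,\ t<jJ), \tag{3.6}$$

$$|p_{jJ}^Tz_j-h|\le2\lambda,\qquad |U_j(z)-h|\le2\lambda\qquad(j\le K). \tag{3.7}$$

Let $y$ attain $V_c$. Define $\tilde y_j:=(1-\delta_j)y_j+\delta_jz_j$, where $\delta_K:=1$ and

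$$\delta_j:=\delta_{j+1}\,\frac{U_{j+1}(z)-U_{j+1}(y)}{2p_{jJ}^Tz_j-U_{j+1}(y)}\qquad(j<K). \tag{3.8}$$

By (3.5) and (3.7), the numerator lies in $[3h/4,\,5h/4]$ and the denominator in $[5h/3,\,7h/3]$. Thus $4^{j-K}\le\delta_j\le1$.

By (3.6) and convexity, $\tilde y$ satisfies the bounds in (3.3) and the constraints for which $t$ is not a multiple of $J$. For $t=jJ$ with $j<K$, the constraint function is $\phi(y):=p_{jJ}^Ty_j-\frac12U_{j+1}(y)$, and

$$\begin{aligned}\phi(\tilde y)&=(1-\delta_j)\phi(y)+\frac{\delta_j}2\big(2p_{jJ}^Tz_j-U_{j+1}(y)\big)-\frac{\delta_{j+1}}2\big(U_{j+1}(z)-U_{j+1}(y)\big)\\&=(1-\delta_j)\phi(y)\qquad\text{(using (3.8))}.\end{aligned}$$

So $\tilde y$ satisfies every constraint with $t<T$. Finally,

$$U_1(\tilde y)-U_1(y)\ge4^{1-K}\cdot\frac{3h}4\ge4^{1-K}\cdot18J\lambda\ge\frac92\,4^{1-K}\,U_1(y),$$

which proves (3.4). #

### 3.3. Analysis of a single block

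Write $\gamma$ for the standard normal measure in any dimension, and $\ell_\nu$ for the density of $\mathcal N(\nu,\sigma^2I)$ with respect to $\gamma$. A block planted with mean $\nu$ has the positive density

$$\Lambda:=\frac1N\sum_{i=1}^N\ell_\nu(w_i)$$

with respect to a null block.

If $\nu\sim\mathcal N(0,\alpha^2I)$ in dimension $p$, then

$$\mathbb E_\nu\,\ell_\nu(w)=1\ \text{ for all }w,\qquad \mathbb E_\nu\int\ell_\nu^2\,d\gamma=(1-\alpha^2)^{-p}. \tag{3.9}$$

The first identity says that $\nu+\sigma\xi$ is standard normal. The second factors over the coordinates. In one dimension it is the Gaussian integral $\iint f(w,\nu)^2/(f(w)f(\nu))\,dw\,d\nu=1/(1-\alpha^2)$, where $f$ denotes the joint and marginal densities of a normal pair with correlation $\alpha$.

**Lemma 3.3:** *Let a deterministic adaptive procedure make at most $q$ product queries and $C$ bit queries to a null block. Let $\nu\sim\mathcal N(0,\alpha^2I_{2k})$ be independent of the block, and let $\bar\Lambda$ be the conditional expectation of $\Lambda$ given $\nu$ and the answers. Then*

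$$\mathbb E\,(1-\bar\Lambda)_+\le4\sqrt{(C+1)/N}.$$

**Proof:** By Jensen's inequality, further queries can only increase the left side. We may therefore assume that, for every sequence of answers, the procedure asks for exactly $C$ bits and for products with exactly $q$ orthonormal vectors. Let $\omega\in\{0,1\}^C$ be the bits. Let $Z=(Z_1,\dots,Z_N)$, where $Z_i\in\mathbb R^q$ lists the products with $w_i$. Let $w_i^\perp$ be the component of $w_i$ orthogonal to the $q$ vectors.

Fix $\omega$, and run the procedure with true products but with the bit answers forced to be $\omega$. By induction on the products, $Z$ is standard normal in this run. Moreover, given $Z$, the $w_i^\perp$ are independent and standard normal in the orthogonal complement. Let $\pi(\omega,Z)$ be the conditional probability that all the forced answers are correct. That event is exactly the event that the true run has bits $\omega$, and on it the two runs coincide. Hence in the true run $(\omega,Z)$ has distribution $\pi(\omega,Z)\,\gamma(dZ)$. Consequently

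$$\mathbb E\,\frac1\pi\le2^C,\qquad \mathbb E\,F(Z)\le2^C\int F\,d\gamma\quad\text{for all }F\ge0. \tag{3.10}$$

Let $f_i$ be the conditional density of $w_i^\perp$ given the answers, with respect to $\gamma$. Split $\nu$ into its coordinates $\theta\in\mathbb R^q$ along the $q$ vectors and its orthogonal component $\nu^\perp$. Given the answers, $\theta$ and $\nu^\perp$ are independent centered normal vectors with covariance $\alpha^2I$. We have

$$\bar\Lambda=\frac1N\sum_i\ell_\theta(Z_i)\int\ell_{\nu^\perp}f_i\,d\gamma,$$

and we compare this with $\Lambda':=\frac1N\sum_i\ell_\theta(Z_i)$.

The conditional distribution of $(w_1^\perp,\dots,w_N^\perp)$ has relative entropy $\ln(1/\pi)$ with respect to a product measure. By superadditivity, $\sum_i\int f_i\ln f_i\,d\gamma\le\ln(1/\pi)$. Therefore

$$\begin{aligned}\mathbb E\,|\bar\Lambda-\Lambda'|&\le\mathbb E\,\frac1N\sum_i\int|f_i-1|\,d\gamma&&\text{(using (3.9))}\\&\le\mathbb E\sqrt{\frac{2\ln(1/\pi)}N}&&\text{(Pinsker and Cauchy–Schwarz)}\\&\le\sqrt{\frac{2C\ln2}N}&&\text{(Jensen and (3.10))}.\end{aligned} \tag{3.11}$$

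It remains to bound the lower tail of $\Lambda'$. The vector $\theta$ is independent of the answers, so we may fix it. Put $M_\theta:=\int\ell_\theta^2\,d\gamma$. For $u\ge0$ we have $\exp(-u)\le1-u+u^2/2$. Together with $\int\ell_\theta\,d\gamma=1$, this gives

$$\int\exp\big(\tau(1-\Lambda')\big)\,\gamma(dZ)\le\exp\Big(\frac{\tau^2M_\theta}{2N}\Big)\qquad(\tau>0).$$

By Jensen's inequality and (3.10),

$$\exp\big(\tau\,\mathbb E[(1-\Lambda')_+\mid\theta]\big)\le2^{C+1}\exp\Big(\frac{\tau^2M_\theta}{2N}\Big).$$

Optimizing over $\tau$ yields

$$\mathbb E[(1-\Lambda')_+\mid\theta]\le\sqrt{\frac{2M_\theta(C+1)\ln2}N}.$$

By (3.9), $\mathbb EM_\theta=(1+1/(q+1))^q<3$. Averaging over $\theta$ and adding (3.11) proves the lemma, since $(1+\sqrt3)\sqrt{2\ln2}<4$. #

### 3.4. Analysis of the passes

Lemma 3.3 cannot be applied directly to a test problem, because the blocks share the vectors $v_t$. We apply it in an idealized experiment instead. Bounding a likelihood ratio from below in the ideal experiment is the device of [19].

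**Lemma 3.4:** *Suppose that an algorithm makes at most $T-1$ passes. Then the distributions of $(\hat V,V_o)$ in the closed and the open problem differ by at most $0.04$ in total variation.*

**Proof:** We may assume that exactly $T-1$ passes are made. An *outcome* consists of $v$, the seed, all queries and answers, and the blocks. Let $\mathbb P_c$ and $\mathbb P_o$ be its distributions in the two problems. Let $\mathbb P_*$ be its distribution when all layers are null. Then $d\mathbb P_c/d\mathbb P_*=\prod_g\Lambda_g$, where $g$ runs over the blocks of all layers and $\Lambda_g$ is formed with the mean $\nu_t$ of the layer containing $g$.

Define the ideal experiment as follows. Initially all layers are null. Just before layer $t$ is visited in pass $t$, each of its blocks is redrawn from the planted distribution given $v$, conditioned on the answers that this block has given so far. Layer $T$ is redrawn after the algorithm stops. Let $\mathbb Q$ be the distribution of the outcome, with the final blocks. Let $\bar\Lambda_g$ be the null conditional expectation of $\Lambda_g$, given $v$ and the queries and answers of $g$ before its redrawing.

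Under $\mathbb P_*$, condition on $v$, the seed and the history up to any moment. By induction on the queries, the blocks are then independent, and each has the null distribution conditioned on its own answers. Redrawing a block from that conditional *null* distribution would therefore leave $\mathbb P_*$ unchanged. The conditional *planted* distribution has density $\Lambda_g/\bar\Lambda_g$ with respect to it. Hence

$$\frac{d\mathbb Q}{d\mathbb P_*}=\prod_g\frac{\Lambda_g}{\bar\Lambda_g},\qquad \frac{d\mathbb P_c}{d\mathbb Q}=\prod_g\bar\Lambda_g.$$

The total variation distance between $\mathbb P_c$ and $\mathbb Q$ is thus

$$\mathbb E_{\mathbb Q}\Big(1-\prod_g\bar\Lambda_g\Big)_+\le\sum_g\mathbb E_{\mathbb Q}(1-\bar\Lambda_g)_+. \tag{3.12}$$

In layer $1$ we have $\bar\Lambda_g=1$. Let $g$ belong to a layer $t\ge2$. The queries that determine $\bar\Lambda_g$ are made in passes $1,\dots,t-1$. Since layer $t$ is visited before layer $t-1$, all these queries precede the redrawing of layer $t-1$. Up to that moment the ideal experiment has used only $v_1,\dots,v_{t-1}$ among the vectors $v$.

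Condition on these vectors, on the seed, on the initial contents of the other blocks, and on the auxiliary random numbers used for redrawing. The queries to $g$ then form a deterministic adaptive procedure applied to a null block, and $\nu_t$ is independent of that block. By Lemma 3.3 and (3.1), the sum in (3.12) is at most

$$\frac m2\cdot4\sqrt{\frac{C+1}N}\le0.02.$$

The same argument puts $\mathbb P_o$ within $0.02$ of the ideal experiment in which layer $T$ is not redrawn. The two ideal experiments agree on $v$, on $\hat V$ and on the blocks of layers $1,\dots,T-1$. So the joint distributions of these data under $\mathbb P_c$ and $\mathbb P_o$ differ by at most $0.04$.

The value $V_o$ depends in addition on the planted positions in layers $1,\dots,T-1$. Given the outcome, their distribution depends only on $v$ and the blocks of those layers, and in the same way in both problems. Including them does not increase the distance. #

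### 3.5. The main theorem

**Theorem 3.5:** *Let $0<\epsilon\le1/2$, and let $n=mN$ with $N\ge10^4m^2(C+1)$. Suppose that*

$$M:=\frac m{4\cdot10^4(q+2)\ln n}\ge1.$$

*Then every randomized algorithm of accuracy $\epsilon$ with $q$ products and $C$ bits per block makes, in the worst case, at least*

$$\tfrac14\min\{M^{1/3}L^{2/3},\ M\}$$

*passes.*

**Proof:** Choose

$$K:=\min\{\lfloor\log_4(1/\epsilon)\rfloor+1,\ \lfloor M\rfloor\},\qquad J:=\lfloor(M/K)^{1/3}\rfloor.$$

Then (3.1) holds, $\epsilon\le4^{1-K}$, and $K\ge\frac12\min\{L,M\}$. Hence

$$T=KJ\ge\tfrac12M^{1/3}K^{2/3}\ge\tfrac14\min\{M^{1/3}L^{2/3},M\}.$$

Suppose that the algorithm makes at most $T-1$ passes, and consider the event

$$\mathcal E:=\{\hat V\ge(1-\epsilon)V_o\}.$$

In the open problem, $\mathcal E$ has probability at least $2/3-0.01$ by Lemma 3.1. In the closed problem, Lemmas 3.1 and 3.2 show that with probability at least $2/3-0.02$

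$$\hat V\le(1+\epsilon)V_c<(1-\epsilon)\big(1+\tfrac92\epsilon\big)V_c\le(1-\epsilon)V_o.$$

There $\mathcal E$ has probability at most $1/3+0.02$. The two probabilities differ by more than $0.3$, contrary to Lemma 3.4. #

**Corollary 3.6:** *There are absolute constants $c_0,d_0>0$ with the following property. Let $B\ge\log_2m$, $n=10^6m^6B$, $d:=m/\ln n\ge d_0$ and $0<\epsilon\le1/2$. Then a randomized algorithm of accuracy $\epsilon$ needs, in the worst case,*

*(a) at least $c_0\min\{d^{1/4}L^{1/2},d^{1/2}\}$ steps, if it reaches $A$ only through Newton steps;*

*(b) at least $c_0\min\{d^{1/3}L^{2/3},d\}$ steps or passes, if it uses only local steps or is a streaming algorithm with $m^2B$ bits of memory.*

*The same bounds hold for reducing the duality gap by the factor $n^3/\epsilon$ from the centered point of Lemma 2.1.*

**Proof:** Let $R$ be the number of steps or passes. We may assume that $R\le m$, so Lemma 2.2 applies. Part (b) is Theorem 3.5 with $q=0$.

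For (a), take $q=R$. If $M<1$, then $R+2>d/(4\cdot10^4)$, which suffices when $d_0$ is large. Otherwise

$$2R\ge\tfrac14\min\{M^{1/3}L^{2/3},M\}.$$

In particular $R\ge1$, so $M\ge d/(12\cdot10^4R)$. It follows that $R^4=\Omega(dL^2)$ or $R^2=\Omega(d)$. The last assertion follows from Lemma 2.1. #

We close by checking that the exponent $1/3$ in Theorem 3.5 cannot be raised when $q=0$ and $\epsilon=1/2$. The method is not new. It combines the width reduction of [7] with the weights of [9], and the resulting number of linear systems is known from [12]. We only verify that it fits the model of Section 2.

**Proposition 3.7:** *There is a deterministic algorithm of accuracy $1/2$ for (2.1) with $q=0$, with $C$ polynomial in $m$ and $\ln n$, and with $O(m^{1/3}\ln^{4/3}n)$ passes.*

**Proof:** By A1 and A2, rounding $A$ and $b$ to $O(\ln n)$ bits preserves the rank and changes $V$ by less than one percent. We work with the rounded data, and we may assume that $n$ is large. Write $H(u):=\sum_iu_ia_ia_i^T$.

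Start with $u^0=e$. Let $u_i^{l+1}$ be $u_i^l\,a_i^TH(u^l)^{-1}a_i$, rounded up to a positive multiple of $1/n$. Then $\|u^l\|_1\le m+1$ for $l\ge1$. A weight cannot more than double $l_0:=\lceil\log_2((m+1)n)\rceil$ times in succession. So every $i$ has $a_i^TH(u^l)^{-1}a_i\le2$ for some $1\le l\le l_0$. Let $u$ be $u^1+\dots+u^{l_0}$, normalized so that $\|u\|_1=1$. Then

$$a_i^TH(u)^{-1}a_i\le\rho^3\quad\text{for all }i,$$

for an integer $\rho\ge4$ with $\rho=O((m\ln n)^{1/3})$.

We have $1/V=\min\{\|A^Ty\|_\infty\mid b^Ty=1\}$. Suppose first that $1/1.1\le1/V\le1$. Start with weights $x=e$, and write $W:=\|x\|_1$. In each step let $y$ minimize $y^TH(x+Wu/10)y$ subject to $b^Ty=1$, with minimum $E$. Then

$$\frac1{13\rho^3}\le\frac EW\le1.1. \tag{3.13}$$

If some $|a_i^Ty|>\rho$, make a *wide* step by adding $\Delta:=W/(10\rho^3)$ to one such $x_i$. Since $a_i^TH(x+Wu/10)^{-1}a_i\le1/\Delta$, this increases $E$ by at least $\Delta\rho^2/2=W/(20\rho)$. Hence $\ln(E/W)$ grows by at least $1/(30\rho)$.

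Otherwise make a *narrow* step by multiplying every $x_i$ by $1+\lceil10|a_i^Ty|\rceil/(100\rho)$. By Cauchy–Schwarz and (3.13), $\ln W$ grows by at most $0.115/\rho$. The value $E$ does not decrease.

Stop after $S:=\lceil100\rho\ln n\rceil$ narrow steps. By (3.13) there are at most $5S$ wide steps, so at the end

$$\ln W\le\ln n+\frac{0.115S}\rho+\frac{5S}{10\rho^3}\le\frac{0.16S}\rho.$$

Let $\bar y$ be the average of $y$ over the narrow steps. Then $\ln x_i\ge0.095S|a_i^T\bar y|/\rho$ for all $i$, and hence $\|A^T\bar y\|_\infty\le2$.

In general we run this procedure simultaneously for $O(\ln n)$ scalings of $b$ by powers of $1.1$, cutting each run off after $6S$ steps. After undoing the scalings, the best $\bar y$ gives a number $\chi\in[1/V,\,2.2/V]$. We output $1.4/\chi$. Every step takes $O(1)$ passes, because a block can recompute its weights from the earlier answers. All reported numbers are rationals of length polynomial in $m$ and $\ln n$. #

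## References

[1] Allamigeon, X.; P. Benchimol, S. Gaubert and M. Joswig: "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] Allamigeon, X.; S. Gaubert and N. Vandame: "No self-concordant barrier interior point method is strongly polynomial", arXiv:2201.02186 (2022).

[3] Assadi, S.; N. Karpov and Q. Zhang: "Distributed and streaming linear programming in low dimensions", *Proceedings of PODS* (2019).

[4] Bubeck, S.; Q. Jiang, Y.T. Lee, Y. Li and A. Sidford: "Complexity of highly parallel non-smooth convex optimization", *Proceedings of NeurIPS* (2019).

[5] Carmon, Y.; A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian: "Acceleration with a ball optimization oracle", *Proceedings of NeurIPS* (2020).

[6] Chan, T.M. and E.Y. Chen: "Multi-pass geometric algorithms", *Discrete and Computational Geometry* 37 (2007) 79–102.

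[7] Christiano, P.; J.A. Kelner, A. Madry, D.A. Spielman and S.-H. Teng: "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs", *Proceedings of STOC* (2011).

[8] Clarkson, K.L.: "Las Vegas algorithms for linear and integer programming when the dimension is small", *Journal of the ACM* 42 (1995) 488–499.

[9] Cohen, M.B.; B. Cousins, Y.T. Lee and X. Yang: "A near-optimal algorithm for approximating the John ellipsoid", *Proceedings of COLT* (2019).

[10] Deza, A.; E. Nematollahi and T. Terlaky: "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Mathematical Programming* 113 (2008) 1–14.

[11] Gondzio, J.: "Multiple centrality corrections in a primal-dual method for linear programming", *Computational Optimization and Applications* 6 (1996) 137–156.

[12] Jambulapati, A.; Y.P. Liu and A. Sidford: "Improved iteration complexities for overconstrained $p$-norm regression", *Proceedings of STOC* (2022).

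[13] Jiang, S.; R. Kyng and G. Zöcklein: "Solving linear programs in truly matrix multiplication time", arXiv:2612.24403 (2026).

[14] Lee, Y.T. and A. Sidford: "Solving linear programs with Sqrt(rank) linear system solves", arXiv:1910.08033 (2019).

[15] Liu, S.C.; Z. Song, H. Zhang, L. Zhang and T. Zhou: "Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching", arXiv:2009.06106 (2020).

[16] Mehrotra, S.: "On the implementation of a primal-dual interior point method", *SIAM Journal on Optimization* 2 (1992) 575–601.

[17] Nemirovski, A.: "On parallel complexity of nonsmooth convex optimization", *Journal of Complexity* 10 (1994) 451–463.

[18] Nisan, N. and A. Wigderson: "Rounds in communication complexity revisited", *SIAM Journal on Computing* 22 (1993) 211–219.

[19] Patarin, J.: "The 'coefficients H' technique", *Selected Areas in Cryptography* (2008).

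[20] Todd, M.J. and Y. Ye: "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research* 62 (1996) 233–252.

[21] Zhao, G.; J. Sun and J. Zhu: "A primal-dual affine scaling algorithm with necessary centering as a safeguard", Technical Report No. 647, Department of Mathematics, National University of Singapore (1994).
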